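# Optimal Gaussian approximation under random, dense distributional shifts in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional central limit theorem of Jeong and Rothenhäusler describes the means of a fixed number of test functions on a fixed number of randomly shifted datasets. We prove a finite-sample version over all convex sets. For $K$ datasets of size at least $n$, $L$ test functions and $m$ perturbed bins, the error under fourth moment conditions is of order $KL/\sqrt m+L\sqrt{K/n}$, plus an explicit discretization term. A lower bound shows that this rate is optimal in all four parameters. In particular, when distributional uncertainty dominates, the sharp growth condition is $KL=o(\sqrt m)$. The proof also gives the rate $d/\sqrt n$ over convex sets for normalized sums of $n$ independent isotropic vectors of length $O(\sqrt d)$, improving the rate $d^{5/4}/\sqrt n$ of Fang and Koike.

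## 1 Introduction

Data collected at other sites or times seldom follow the distribution of interest. Often no single mechanism is responsible, and the discrepancy is the sum of many small accidents of recruitment and measurement. Jeong and Rothenhäusler (2024) model this by cutting the target population into $m$ bins and reweighting the bins at random. Their main theorem, the distributional CLT, says that means of test functions are then jointly Gaussian in the limit. One $K\times K$ matrix describes how the $K$ datasets are related.

That theorem has no error bound, and it keeps the numbers of datasets and test functions fixed. The methods built on it use many test functions: about 500 in the authors' income example and 1000 in their gene expression example. Their confidence intervals for target parameters require this number to diverge. We therefore ask how large the dimension can be, and how accurate the Gaussian approximation is.

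### 1.1 Summary of contributions

First, we bound the error of the distributional CLT uniformly over convex sets (Theorem 1). The constant is universal, there are no logarithmic factors, and the sample sizes are arbitrary. The bound applies to the actual sample means, including the random normalization of the weights.

Second, we prove a matching lower bound (Theorem 2).

Third, we improve the multivariate Berry–Esseen theorem itself (Theorem 3). This is needed because the general bounds known to us lose a power of the dimension $d=KL$, even if one ignores sampling and normalization. Under the moment conditions of Remark 1, the comparison is as follows.

| Result | Error from the random weights | Admissible dimension |
|---|---|---|
| Jeong and Rothenhäusler (2024) | no rate | fixed |
| Bentkus (2005), Raič (2019) | $d^{7/4}/\sqrt m$ | $o(m^{2/7})$ |
| Fang and Koike (2024), up to logarithms | $d^{5/4}/\sqrt m$ | $o(m^{2/5})$ |
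| Theorems 1 and 2 | $d/\sqrt m$, optimal | $o(m^{1/2})$, sharp |

Section 2 states these results. Section 3 applies them to weighted estimation and to the distributional F-test, and Section 4 discusses limitations. Proofs are in the Appendix.

### 1.2 Related work

The random perturbation model is due to Jeong and Rothenhäusler (2022, 2024). Zhang and Rothenhäusler (2025) and Jeong et al. (2025) prove distributional CLTs that also account for sampling uncertainty. Jin and Rothenhäusler (2026) add a deterministic covariate shift. These are limit theorems in fixed dimension.

For independent centered vectors $X_i\in\mathbb R^d$ whose sum has identity covariance, Bentkus (2005) and Raič (2019) bound the error over convex sets by $Cd^{1/4}\sum_iE|X_i|^3$. The closest result to ours is that of Fang and Koike (2024), who obtain $Cd^{1/4}(\sum_iE|X_i|^4)^{1/2}$ up to a logarithm. The order $d/\sqrt n$ is known in Wasserstein distance, in some cases up to logarithms (Zhai, 2018; Eldan et al., 2020; Bonis, 2020), but converting such bounds to convex sets loses a power of $d$. Entropic bounds, such as those of Bubeck and Ganguly (2018), need smooth summands. Rectangles allow much larger dimensions; see Chernozhukov et al. (2026).

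Our proof uses several existing ideas. The induction follows Bergström (1945), and the Gaussian perimeter bound is due to Ball (1993). Lemma 1 is related to higher-order Stein kernels (Fathi, 2021). The truncation in Lemma 3 comes from the Maurey–Pisier comparison of Gaussian and Rademacher averages (see Ledoux and Talagrand, 1991). Extracting random signs from a sum is classical, and comparison with a sum that has a Gaussian component appears in Zhilova (2020). To our knowledge, the smoothing argument through convex order (Lemma 4) and the resulting rate are new.

## 2 Distributional uncertainty in high dimensions

Write the target distribution $\mathbb P^0$ as the law of $D=h(U)$, with $U$ uniform on $[0,1]$. Split $[0,1]$ into equal intervals $I_1,\dots,I_m$. Let $W_1,\dots,W_m$ be independent copies of a vector $W=(W^1,\dots,W^K)$ with positive entries, scaled so that $E[W^k]=1$. Put $\bar W^k=m^{-1}\sum_jW_j^k$.

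The perturbed distribution $\mathbb P^k$ is the law of $h(U)$ when $U$ has density $W_j^k/\bar W^k$ on $I_j$. Given the weights, the datasets are independent, and the $k$-th consists of $n_k$ i.i.d. draws $D_{ki}$ from $\mathbb P^k$. Let $n=\min_kn_k$.

We assume that $\Sigma^W=\operatorname{Cov}(W)$ is nonsingular, and write $\lambda$ for the smallest eigenvalue of the corresponding correlation matrix. The test functions $\phi=(\phi_1,\dots,\phi_L)^\top$ are standardized to have mean zero and identity covariance under $\mathbb P^0$. This loses no generality, since our distance is affine invariant.

**Notation.** We write $\mathbb E^k$ for expectation under $\mathbb P^k$, $\hat{\mathbb E}^k$ for the $k$-th sample mean, and $E$ for expectation over all randomness. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|$. The letters $C,c$ denote positive universal constants. Set
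$$
\Delta(X,Y)=\sup_{\mathcal C\text{ convex, Borel}}|P(X\in\mathcal C)-P(Y\in\mathcal C)|,
\qquad
\kappa(X)=\big\|E[|X|^2XX^\top]\big\|.
$$
Let $\bar\phi_j=m\int_{I_j}\phi(h(u))\,du$, and let $\bar\phi$ be $\bar\phi_j$ for a uniformly chosen $j$. Define
$$
\Gamma=E[\bar\phi\bar\phi^\top]\preceq I,\qquad
\kappa_\phi=\max\{\kappa(\phi(D)),\kappa(\bar\phi)\},\qquad
\kappa_W=\kappa\big((\Sigma^W)^{-1/2}(W-\mathbf 1)\big).
$$
Taking traces shows that $\kappa_\phi\ge L$ and $\kappa_W\ge K$. Finally, put
$$
\Phi=\big(\hat{\mathbb E}^k[\phi]-\mathbb E^0[\phi]\big)_{k\le K}\in\mathbb R^{KL},
\qquad
\Omega=\frac{\Sigma^W}m+\operatorname{diag}\Big(\frac1{n_1},\dots,\frac1{n_K}\Big).
$$

**Theorem 1 (High-dimensional distributional CLT).** *For all $K,L,m,n_1,\dots,n_K$,*
$$
\Delta\big(\Phi,N(0,\Omega\otimes I_L)\big)\le C\big(\mathcal R+\sqrt K\,|I-\Gamma|\big),
\qquad
\mathcal R^2=KL\Big(\frac{\kappa_W(\kappa_\phi+\lambda^{-1})}m+\frac{\kappa_\phi}n\Big).
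\tag{1}
$$

For fixed $W$ and $\phi$ with $m/n\to0$, we have $m\Omega\to\Sigma^W$. The Gaussian law in (1) then gives the limit in Theorem 1 and Extended Theorem 1 of Jeong and Rothenhäusler (2024).

**Remark 1 (Size of the bound).** We have $\kappa_\phi\le bL$ if $|\phi|^2\le bL$. By Cauchy–Schwarz and Jensen, the same holds if $\mathbb E^0\langle v,\phi\rangle^4\le b$ for all unit vectors $v$. The analogous conditions give $\kappa_W\le bK$. If $\kappa_\phi=O(L)$, $\kappa_W=O(K)$ and $\lambda^{-1}=O(L)$, then
$$
\mathcal R\asymp\frac{KL}{\sqrt m}+L\sqrt{\frac Kn}.
$$
Both the weights and the data may be discrete.

**Remark 2 (Discretization).** The matrix $I-\Gamma$ is the average covariance of $\phi$ within a bin. It vanishes when $\phi\circ h$ is constant on bins, and it tends to zero for every fixed $\phi$. If $\Gamma\succeq\frac34I$, the proof gives the bound $C\mathcal R$ alone for the covariance $\Sigma^W\otimes\Gamma/m+\operatorname{diag}(1/n_k)\otimes I$.

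The rate in Remark 1 cannot be improved.

**Theorem 2 (Lower bound).** *There are universal constants $c>0$ and $L_0$ with the following property. Let $K\ge1$ and $L\ge L_0$, let $m$ be a multiple of $3L$, and let $n_1=\dots=n_K=n$ satisfy $L(K/m+1/n)\le c$. Then there is a model with $\Gamma=I$, $\lambda=1$, $\kappa_W\le5K$ and $\kappa_\phi\le2L$ in which*
$$
\Delta\big(\Phi,N(0,\Omega\otimes I_L)\big)\ge c\min\Big\{1,\ \frac{KL}{\sqrt m}+L\sqrt{\frac Kn}\Big\}.
$$

The argument for Theorem 1 also gives a result for general independent sums.

**Theorem 3 (Berry–Esseen bound for convex sets).** *Let $X_1,\dots,X_N\in\mathbb R^d$ be independent and centered, with $\sum_i\operatorname{Cov}(X_i)=I$. Suppose that $E|X_i|^2\le\delta^2$ for all $i$ and $\sum_iE[|X_i|^2X_iX_i^\top]\preceq\delta^2I$. Then*
$$
\Delta\Big(\sum_iX_i,N(0,I)\Big)\le C\sqrt d\,\delta .
$$

The hypotheses hold if $|X_i|\le\delta$ for all $i$. For a normalized sum of $n$ copies of a centered isotropic vector $X$, they hold with $\delta^2=\kappa(X)/n$.

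**Why convexity saves a power of the dimension.** Berry–Esseen arguments add a small Gaussian vector $sZ$ and then pay for removing it. This vector has length about $s\sqrt d$. However, the signed distance to a convex set is convex and Lipschitz, so its value fluctuates only by $O(s)$. Its mean can move further, but the mean is monotone in convex order. We place a small part of the sum between two Gaussian vectors in an approximate convex order. The set then has to be enlarged only by $O(s)$.

## 3 Out-of-distribution generalization

Regard $\Phi$ as an $L\times K$ matrix. If $\beta^\top\mathbf 1=1$, then $\Phi\beta$ is the error of the weighted estimate $\sum_k\beta_k\hat{\mathbb E}^k[\phi]$. Let $G$ be an $L\times K$ matrix with independent $N(0,\Omega)$ rows. A supremum of convex functions is convex, so Theorem 1 has the following consequence.

**Corollary 1 (Error of all weightings at once).** *For any family of convex functions $\ell_\beta:\mathbb R^L\to\mathbb R$, the distribution functions of $\sup_\beta\ell_\beta(\Phi\beta)$ and $\sup_\beta\ell_\beta(G\beta)$ differ by at most the bound in (1).*

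For example, let $q$ be the $(1-\alpha)$-quantile of the operator norm of a standard Gaussian $L\times K$ matrix. Consider the event that
$$
\Big|\sum_k\beta_k\hat{\mathbb E}^k[f]-\mathbb E^0[f]\Big|\le q\sqrt{\beta^\top\Omega\beta\,\operatorname{Var}_{\mathbb P^0}(f)}
$$
for all $\beta$ summing to one and all $f$ in the span of the test functions. Its probability is $1-\alpha$ up to the error in (1). Both $\beta$ and $f$ may therefore be chosen from the data.

### 3.1 Inference for the optimal weights

Suppose that the test functions are also observed on an independent target sample of size $n_0$. Let $\Psi$ be the $L\times K$ matrix with entries $\hat{\mathbb E}^k[\phi_l]-\hat{\mathbb E}^0[\phi_l]$. Let $\hat\beta$ minimize $|\Psi\beta|^2$ and let $\beta^*$ minimize $\beta^\top\Omega\beta$, both subject to $\beta^\top\mathbf 1=1$.

**Corollary 2 (F-test with a growing number of test functions).** *Fix $K\ge2$ and let $L\ge K$ vary. If the bound in (1) and $L\kappa_\phi/n_0$ tend to zero, then so does the Kolmogorov distance between*
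$$
F=\frac{(|\Psi\beta^*|^2-|\Psi\hat\beta|^2)/(K-1)}{|\Psi\hat\beta|^2/(L-K+1)}
$$
*and the $F_{K-1,L-K+1}$ distribution.*

Jeong and Rothenhäusler (2024) obtain this test for fixed $L$ and negligible sampling error.

## 4 Discussion

We have determined the worst-case accuracy of the distributional CLT over convex sets under the conditions of Remark 1. The bound uses fourth moments and a nonsingular $\Sigma^W$, which weak convergence in fixed dimension does not need. Optimality refers to the class of all convex sets. A particular statistic, such as the one in Corollary 2, may tolerate a larger dimension.

Theorem 3 uses $d$ times the operator norm of $\sum_iE[|X_i|^2X_iX_i^\top]$, whereas Fang and Koike use its trace. Their bound can be smaller when this matrix is far from isotropic. We do not know whether $C(\sum_iE|X_i|^4)^{1/2}$ is always a valid bound.

## References

- Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10.
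- Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.
- Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49.
- Bergström, H. (1945). On the central limit theorem in the space $R_k$, $k>1$. *Skand. Aktuarietidskr.* 28.
- Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.
- Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.*
- Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
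- Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48.
- Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34.
- Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation. *Studia Math.* 256.
- Jeong, Y., Johari, R., Rothenhäusler, D. and Fox, E. (2025). Optimal empirical risk minimization under temporal distribution shifts. arXiv:2507.13287.
- Jeong, Y. and Rothenhäusler, D. (2022). Calibrated inference: statistical inference that accounts for both sampling uncertainty and distributional uncertainty. arXiv:2202.11886.
- Jeong, Y. and Rothenhäusler, D. (2024). Out-of-distribution generalization under random, dense distributional shifts. arXiv:2404.18370.
- Jin, Y. and Rothenhäusler, D. (2026). Augmented inverse hybrid weighting: robust inference under deterministic and random distribution shifts. arXiv:2608.00701.
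- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.
- Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli* 25.
- Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.
- Zhang, I. and Rothenhäusler, D. (2025). Predicting data value before collection: a coefficient for prioritizing sources under random distribution shift. arXiv:2504.06570.
- Zhilova, M. (2020). Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.* 48.

# Appendix

## A Proof of Theorems 1 and 3

### A.1 Standard facts

Throughout, $\varepsilon_j$ are independent uniform signs, $g_j$ are independent standard normal variables, and $Z\sim N(0,I_d)$. For a finite signed measure $\nu$, let $\|\nu\|_{\rm cvx}$ be the supremum of $|\nu(\mathcal C)|$ over convex Borel sets, and let $\|\nu\|_{\rm var}$ be its total variation norm. Then
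$$
\|\nu*\nu'\|_{\rm cvx}\le\|\nu\|_{\rm cvx}\|\nu'\|_{\rm var}.
\tag{2}
$$
The distance $\Delta$ does not increase under affine maps. By inner regularity, it suffices to consider nonempty compact convex sets $\mathcal C$. The signed distance
$$
\rho(x)=\sup_{|v|=1}\inf_{y\in\mathcal C}\langle v,x-y\rangle
$$
is convex and 1-Lipschitz, and $\mathcal C=\{\rho\le0\}$. We use four known facts.

**(F1)** $P(|\rho(Z)|\le u)\le Cd^{1/4}u$ for $u\ge0$ (Ball, 1993; in this form, Bentkus, 2003). By conditioning, the same holds for every Gaussian vector with covariance at least $I/4$.

**(F2)** If $V\succeq I/8$, then $\|N(x,V)-N(x',V')\|_{\rm var}\le C(|x-x'|+|V-V'|)$. This follows from Pinsker's inequality.

**(F3)** If $f$ is convex and 1-Lipschitz, then $f(\sum_j\varepsilon_ja_j)$ and $f(\sum_jg_ja_j)$ have variance at most $4\|\sum_ja_ja_j^\top\|$. These are the convex and Gaussian Poincaré inequalities (Boucheron et al., 2013, Theorems 3.17 and 3.20).

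**(F4)** If $|f_0|\le1$, $V\succeq s^2I$ and $f(x)=Ef_0(x+V^{1/2}Z)$, then $|\nabla^rf|\le\sqrt{r!}\,s^{-r}$. This is Bessel's inequality for Hermite polynomials.

### A.2 Auxiliary lemmas

**Lemma 1 (Smooth functions).** *Let $f$ be bounded and smooth with bounded derivatives.*

*(a) For fixed vectors $a_j$ and $r\in\{2,3\}$,*
$$
\Big|Ef\Big(\sum_j\varepsilon_ja_j\Big)-Ef\Big(\sum_jg_ja_j\Big)\Big|\le C\sup|\nabla^rf|\Big(\sum_j|a_j|^{2r}\Big)^{1/2}.
$$
*(b) If $S=\sum_iX_i$ is a sum of independent centered vectors and has covariance $\Xi$, then*
$$
|Ef(S)-Ef(\Xi^{1/2}Z)|\le C\sup|\nabla^2f|\Big(\sum_iE|X_i|^4\Big)^{1/2}.
$$

*Proof.* (a) Let $\nu$ be the law of $g_1$ minus the law of $\varepsilon_1$. It annihilates polynomials of degree at most three. Put
$$
k(x)=\int\frac{(y-x)_+^{r-1}}{(r-1)!}\,\nu(dy).
$$
Taylor's formula gives $\int u\,d\nu=\int u^{(r)}k\,dx$ whenever $u^{(r)}$ is bounded. Taking $u(y)=y^r$ shows that $\int k=0$. Moreover $|k|\le C\gamma$, where $\gamma$ is the standard normal density. For $x>1$ this is a Gaussian tail estimate. For $x<-1$, first subtract the polynomial $(y-x)^{r-1}/(r-1)!$ from the integrand.

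For $0<t<1$, let $\zeta_j$ be independent, each standard normal with probability $t$ and a uniform sign otherwise. Set $w=k/(t\gamma)$ outside $\{-1,1\}$ and $w(\pm1)=0$. Multiplying the law of $\zeta_j$ by $w$ gives the measure $k\,dx$. Hence $Ew(\zeta_j)=0$, $Ew(\zeta_j)^2\le C/t$, and
$$
\frac d{dt}Ef\Big(\sum_j\zeta_ja_j\Big)=E\Big\langle\nabla^rf\Big(\sum_j\zeta_ja_j\Big),\ \sum_jw(\zeta_j)a_j^{\otimes r}\Big\rangle .
$$
The second tensor has mean square norm at most $Ct^{-1}\sum_j|a_j|^{2r}$. Apply Cauchy–Schwarz and integrate over $t$.

(b) Assume $\sup|\nabla^2f|\le1$, and put $B=\sum_iE|X_i|^4$. With primes denoting independent copies and $a_i=(X_i-X_i')/2$,
$$
S\overset d=\frac{S+S'}2+\sum_i\varepsilon_ia_i .
$$
Condition on the $X_i$ and $X_i'$. By (a), the signs can be replaced by normal variables at an expected cost $C\sqrt B$. By Gaussian interpolation, replacing the covariance $\sum_ia_ia_i^\top$ by its mean $\Xi/2$ costs at most $\frac12E|\sum_ia_ia_i^\top-\Xi/2|\le\sqrt B$.

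We have now replaced $S$ by $(S+S')/2$ plus an independent $N(0,\Xi/2)$ vector. The vector $(S+S')/2$ is again an independent sum, with covariance $\Xi/2$ and total fourth moment $B/8$. Repeat the argument. The costs are summable with total at most $C\sqrt B$, and the non-Gaussian remainder tends to zero in $L^2$. ∎

**Lemma 2 (Random covariance matrices).** *Suppose that $\sum_ja_ja_j^\top=I_d$ and $|a_j|\le\delta$. For i.i.d. centered $\zeta_j$,*
$$
E\operatorname{tr}\Big[\Big(\sum_j\zeta_ja_ja_j^\top\Big)^4\Big]\le3d\delta^4(E\zeta_1^2)^2+d\delta^6E\zeta_1^4 .
$$

*Proof.* Expand the fourth power. Terms with four equal indices contribute $E\zeta_1^4\sum_j|a_j|^8\le d\delta^6E\zeta_1^4$. The other nonzero terms have one of the patterns $iijj$, $ijji$, $ijij$. Each has trace at most $\delta^4\langle a_i,a_j\rangle^2$, and $\sum_{i,j}\langle a_i,a_j\rangle^2=d$. ∎

**Lemma 3 (Approximate convex order).** *There is a universal $c_0\in(0,1)$ such that the following holds. If $\sum_ja_ja_j^\top=I_d$, $|a_j|\le\delta$ and $d\delta^4\le1$, then every convex 1-Lipschitz $f$ satisfies*
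$$
Ef(c_0Z)-C\le Ef\Big(\sum_j\varepsilon_ja_j\Big)\le Ef\big(\sqrt{\pi/2}\,Z\big).
$$

*Proof.* Take $Z=\sum_jg_ja_j$. The upper bound is Jensen's inequality, since $\sqrt{\pi/2}\,E[g_j\mid\operatorname{sign}g_j]=\operatorname{sign}g_j$.

For the lower bound, fix $M\ge1$ so that $\zeta_j=2\pi g_j^2\mathbf 1\{|g_j|>M\}$ has mean $\mu\le1/2$. Put $c_0=1/(2M)$. Write $Z=Z'+Z''$, where $Z'$ collects the terms with $|g_j|\le M$. By convexity,
$$
2Ef(c_0Z)\le Ef(2c_0Z')+Ef(2c_0Z'').
\tag{3}
$$
The coefficients of $2c_0Z'$ are independent, centered and lie in $[-1,1]$. Hence the first term on the right is at most $Ef(\sum_j\varepsilon_ja_j)$.

For the second term, condition on the $|g_j|$ and replace their signs by new normal variables, as in the upper bound. This bounds it by $Ef(c_0Q^{1/2}\tilde Z)$, where $Q=\sum_j\zeta_ja_ja_j^\top$ and $\tilde Z$ is an independent copy of $Z$. Since $Q\preceq I+(Q-I)_+$, convexity and the Lipschitz property give
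$$
Ef(2c_0Z'')\le Ef(c_0Z)+\big(E\operatorname{tr}(Q-I)_+\big)^{1/2}.
$$
For real $x$ we have $(x-1)_+\le8(x-\mu)^4$. Lemma 2, applied to $\zeta_j-\mu$, therefore bounds the last term by $C$. Substitute into (3). ∎

**Lemma 4 (Smoothing through convex order).** *Let $T$ be independent of $Y$ and $Y'$, and let $s>0$. Suppose that every convex 1-Lipschitz $f$ satisfies*
$$
\operatorname{Var}f(Y)\le s^2,\qquad\operatorname{Var}f(Y')\le s^2,\qquad Ef(Y)\le Ef(Y')+s.
$$
*Let $\rho$ be convex and 1-Lipschitz, with $P(|\rho(T+x)|\le u)\le\alpha u+\alpha_0$ for all $x$ and all $u\ge0$. Then, for $\Lambda\ge1$,*
$$
P(\rho(T+Y')\le0)\le P(\rho(T+Y)\le3\Lambda s)+8\alpha s+2\alpha_0/\Lambda^2 .
$$

*Proof.* Put $r(x)=E\rho(x+Y')$ and
$$
e(x)=P(\rho(x+Y')\le0)-P(\rho(x+Y)\le3\Lambda s).
$$
If $r(x)\ge\Lambda s$, Chebyshev's inequality gives $e(x)\le s^2/r(x)^2$. If $r(x)<\Lambda s$, then $E\rho(x+Y)\le r(x)+\Lambda s$ gives
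$$
e(x)\le P(\rho(x+Y)>3\Lambda s)\le\frac{s^2}{(2\Lambda s-r(x))^2}.
$$
In both cases $e(x)\le s^2/\max\{\Lambda s,|r(x)|\}^2$.

Given $T$, the inequality $|\rho(T+Y')-r(T)|\le2s$ holds with probability at least $3/4$. Thus, for $u\ge s$,
$$
P(|r(T)|\le u)\le\tfrac43P(|\rho(T+Y')|\le3u)\le4\alpha u+\tfrac43\alpha_0 .
$$
It follows that
$$
Ee(T)\le\int_{\Lambda s}^\infty\frac{2s^2}{u^3}P(|r(T)|\le u)\,du\le8\alpha s+2\alpha_0/\Lambda^2 .\qquad∎
$$

### A.3 Sums with random signs

**Proposition 1.** *If $\sum_ja_ja_j^\top=I_d$ and $|a_j|\le\delta$, then $\Delta(\sum_j\varepsilon_ja_j,Z)\le C\sqrt d\,\delta$.*

*Proof.* Fix $d$, and let $\Delta^*(\delta)\le1$ be the supremum of the left side over all such finite families. It suffices to prove, for every $\delta>0$,
$$
\Delta^*(\delta)\le C\sqrt d\,\delta+\tfrac14\Delta^*(2\delta),
\tag{4}
$$
since iterating (4) gives the result.

Let $\Lambda\ge10$ be a universal constant to be chosen at the end. Until then, constants $C$ do not depend on $\Lambda$. We may assume $4\Lambda d\delta^2\le1$, since otherwise (4) is trivial. Choose an integer $q\ge1$ such that $t=2^{-q}$ satisfies
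$$
\Lambda\sqrt d\,\delta^2\le t<2\Lambda\sqrt d\,\delta^2 .
$$

*Step 1: nested subsets.* Give the indices independent uniform marks in $[0,1]$. Let $J_i$ consist of those with mark at most $2^{-i}$, and put $V_i=\sum_{j\in J_i}a_ja_j^\top$. For $i\le q$, Lemma 2 gives
$$
P(\|2^iV_i-I\|>1/2)\le16d(3\delta^44^i+\delta^68^i)\le64\,d\delta^44^i .
$$
These probabilities sum to at most $86/\Lambda^2<1$. We can therefore fix sets $J_0\supseteq\dots\supseteq J_q$, where $J_0$ contains all indices, such that
$$
\tfrac122^{-i}I\preceq V_i\preceq\tfrac322^{-i}I .
$$
Let $T_i=\sum_{j\notin J_i}\varepsilon_ja_j$. For $i\ge1$, its covariance $I-V_i$ is at least $I/4$. Standardizing it at most doubles the lengths of the coefficients, so
$$
\Delta(T_i,N(0,I-V_i))\le\Delta^*(2\delta).
\tag{5}
$$

*Step 2: the smoothed sum.* Put $R=\sum_{j\in J_q}\varepsilon_ja_j$ and $N=\sum_{j\in J_q}g_ja_j$. For $b\in\{c_0,\sqrt{\pi/2}\}$, define
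$$
H_i=T_i+\sum_{j\in J_i\setminus J_q}g_ja_j+bN,\qquad0\le i\le q.
$$
The Gaussian vector $H_i-T_i$ has covariance at least $c_0^2V_i\succeq c2^{-i}I$.

The law of $H_i$ minus the law of $H_{i-1}$ is the law of $T_{i-1}$ convolved with a signed measure $\nu_i$. Here $\nu_i$ is the difference between the laws of the sign sum and the Gaussian sum over $J_{i-1}\setminus J_i$, convolved with the law of $H_i-T_i$. On this block, $\sum_j|a_j|^6\le C2^{-i}d\delta^4$. Lemma 1(a) with $r=3$ and (F4) give
$$
\|\nu_i\|_{\rm var}\le C2^i\sqrt d\,\delta^2,
\qquad
\|N(0,I-V_{i-1})*\nu_i\|_{\rm var}\le C2^{-i/2}\sqrt d\,\delta^2\quad(i\ge2).
$$
For $i=1$ use the first bound directly. For $i\ge2$ use both bounds together with (2) and (5). Summing over $i$,
$$
\Delta(H_q,H_0)\le C\sqrt d\,\delta^2\big(1+\Delta^*(2\delta)/t\big).
$$
The vector $H_0$ is Gaussian with covariance $I+(b^2-1)V_q$, and $|V_q|\le C\sqrt d\,t$. By (F2),
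$$
\Delta(T_q+bN,Z)\le C\sqrt d\,t+\frac C\Lambda\Delta^*(2\delta).
\tag{6}
$$

*Step 3: removing the smoothing.* The vectors $V_q^{-1/2}a_j$, $j\in J_q$, have squared lengths at most $2\delta^2/t\le d^{-1/2}$. Lemma 3 and (F3) therefore provide $s=C\sqrt t$ such that every convex 1-Lipschitz $f$ satisfies
$$
Ef(c_0N)-s\le Ef(R)\le Ef(\sqrt{\pi/2}\,N),
$$
and the three corresponding variances are at most $s^2$.

Let $\rho$ be the signed distance to a compact convex set $\mathcal C$. The set $\{|\rho|\le u\}$ is the difference of two nested convex sets. So (5) and (F1) give
$$
P(|\rho(T_q+x)|\le u)\le Cd^{1/4}u+2\Delta^*(2\delta).
$$
Apply Lemma 4 twice with $T=T_q$. First take $(Y,Y')=(c_0N,R)$ and the function $\rho$. Then take $(Y,Y')=(R,\sqrt{\pi/2}\,N)$ and the function $\rho+3\Lambda s$, for which $\alpha_0$ increases by $3\alpha\Lambda s$. With $e=Cd^{1/4}s+C\Lambda^{-2}\Delta^*(2\delta)$, we obtain
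$$
P\big(\rho(T_q+\sqrt{\pi/2}\,N)\le-3\Lambda s\big)-e
\le P(T_q+R\in\mathcal C)
\le P\big(\rho(T_q+c_0N)\le3\Lambda s\big)+e.
$$
Sublevel sets of $\rho$ are convex. Applying (6) and then (F1) to both sides yields
$$
\Delta^*(\delta)\le C\Lambda d^{1/4}\sqrt t+C\sqrt d\,t+\frac C\Lambda\Delta^*(2\delta).
$$
Finally, $\sqrt d\,t\le2\Lambda d\delta^2\le1$, so $\sqrt d\,t\le d^{1/4}\sqrt t\le\sqrt{2\Lambda d}\,\delta$. Choosing $\Lambda\ge4C$ proves (4). ∎

### A.4 Extracting signs, and proof of Theorem 3

The next proposition includes a random matrix $A$, which will account for the normalization of the weights.

**Proposition 2.** *Let $(Y_i,a_i)$ be independent pairs of random vectors in $\mathbb R^d$, with $EY_i=0$ and $|a_i|\le\delta$. Let $A$ be a random $d\times d$ matrix, and let the signs $\varepsilon_i$ be independent of $(A,(Y_i,a_i)_i)$. Put $Y=\sum_iY_i$ and $S=Y+\sum_i\varepsilon_ia_i$. Suppose that*
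$$
V:=\sum_iE[a_ia_i^\top]\succeq I/8,\qquad\Xi:=\operatorname{Cov}(S)\preceq2I.
$$
*Then*
$$
\Delta(AS,N(0,\Xi))\le C\Big\{\sqrt d\,\delta+\Big(\sum_iE|Y_i+\varepsilon_ia_i|^4\Big)^{1/2}+E\min\big(1,|A-I|+|(A-I)Y|\big)\Big\}.
$$

*Proof.* Note that $\Xi=\operatorname{Cov}(Y)+V$. The matrix $\hat V=\sum_ia_ia_i^\top$ satisfies
$$
E|\hat V-V|^2\le\sum_iE|a_i|^4\le2d\delta^2.
$$
So outside an event of probability $C\sqrt d\,\delta$, we have $I/16\preceq\hat V\preceq3I$.

Condition on $A$ and the pairs, and suppose that these inequalities hold. By Proposition 1, the conditional law of $AS$ is within $C\sqrt d\,\delta$ of $N(AY,A\hat VA^\top)$ in the distance $\Delta$. By (F2), this Gaussian law is within
$$
C\min\big(1,|A-I|+|(A-I)Y|\big)+C|\hat V-V|
$$
of $N(Y,V)$. Taking expectations compares $AS$ with $Y+V^{1/2}Z$, where $Z$ is independent of $Y$.

By Lemma 1(b) and (F4), the latter vector is within $C(\sum_iE|Y_i|^4)^{1/2}$ of $N(0,\Xi)$ in total variation. Jensen's inequality gives $E|Y_i|^4\le E|Y_i+\varepsilon_ia_i|^4$. ∎

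We will use the following representation. Let $X'$ be an independent copy of a centered vector $X$, and let $\mathcal E$ be an event that is symmetric in $(X,X')$. Then
$$
X\overset d=Y+\varepsilon a,\qquad a=\tfrac12(X-X')\mathbf 1_{\mathcal E},\qquad Y=X-a,\qquad EY=0.
\tag{7}
$$
Indeed, $\varepsilon=-1$ exchanges $X$ and $X'$ on $\mathcal E$. We also use the elementary inequality
$$
|x-y|^2(x-y)(x-y)^\top\preceq4(|x|^2+|y|^2)(xx^\top+yy^\top).
\tag{8}
$$

*Proof of Theorem 3.* Put $w_i=X_i-X_i'$. Then $\sum_iE[w_iw_i^\top]=2I$, and (8) gives $\sum_iE[|w_i|^2w_iw_i^\top]\preceq16\delta^2I$. Use (7) with $\mathcal E_i=\{|w_i|\le4\delta\}$. This gives $|a_i|\le2\delta$ and $V\succeq\frac14(2I-I)$. Also $\sum_iE|X_i|^4\le d\delta^2$. Apply Proposition 2 with $A=I$. ∎

### A.5 Proof of Theorem 1

We may assume that $\mathcal R$ is below a small universal constant and that $\Gamma\succeq\frac34I$, since otherwise (1) is trivial. In particular, $m\ge8$. Write
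$$
\xi_j=W_j-\mathbf 1,\qquad\eta_j=(\Sigma^W)^{-1/2}\xi_j,\qquad\sigma_k^2=\Sigma^W_{kk}.
$$
The variable $\xi_j^k/\sigma_k$ is the inner product of $\eta_j$ with a unit vector, so $E(\xi_j^k)^4\le\kappa_W\sigma_k^4$. Positivity of the weights gives $E|\xi_j^k|\le2$. By Hölder's inequality, $\sigma_k^6\le4E(\xi_j^k)^4$, and hence $\sigma_k^2\le4\kappa_W$.

Let $\mathcal G=\{\min_k\bar W^k\ge1/2\}$. Chebyshev's inequality gives $P(\mathcal G^c)\le16K\kappa_W/m\le16\mathcal R^2$. For a vector-valued function $f$ with bin averages $\bar f_j$,
$$
\mathbb E^kf-\mathbb E^0f=\frac1{m\bar W^k}\sum_j\xi_j^k(\bar f_j-\mathbb E^0f).
$$
Consequently,
$$
E\Big[\mathbf 1_{\mathcal G}\sum_k|\mathbb E^kf-\mathbb E^0f|^2\Big]\le\frac{16K\kappa_W}m\,\mathbb E^0|f|^2 .
\tag{9}
$$

*Step 1: sampling uncertainty.* Let $B=\{|\phi|^2\le16\kappa_\phi\}$. By Markov's inequality and Cauchy–Schwarz,
$$
\mathbb P^0(B)\ge\tfrac{15}{16},\qquad
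\mathbb E^0[\phi\phi^\top\mathbf 1_B]\succeq\tfrac{15}{16}I,\qquad
|\mathbb E^0[\phi\mathbf 1_B]|=|\mathbb E^0[\phi\mathbf 1_{B^c}]|\le\tfrac14 .
$$
Take $f=(\phi,\phi\phi^\top,\mathbf 1_B,\phi\mathbf 1_B,\phi\phi^\top\mathbf 1_B)$, so that $\mathbb E^0|f|^2\le5L\kappa_\phi$. Put $\Theta^2=\sum_k|\mathbb E^kf-\mathbb E^0f|^2$. By (9), $E[\mathbf 1_{\mathcal G}\Theta^2]\le80\mathcal R^2$.

Condition on weights in $\mathcal G\cap\{\Theta\le1/20\}$, an event of probability at least $1-C\mathcal R^2$. The vector
$$
S_{\rm sam}=\big(\sqrt{n_k}\,(\hat{\mathbb E}^k\phi-\mathbb E^k\phi)\big)_{k\le K}
$$
is then an independent centered sum. Its covariance $\Xi$ satisfies $|\Xi-I|\le2\Theta$.

Apply (7) to each summand, using the event that the observation and its copy both lie in $B$. The resulting vectors $a_i$ have length at most $4\sqrt{\kappa_\phi/n}$. The matrix $V$ is block diagonal, with $k$-th block
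$$
\tfrac12\Big(\mathbb P^k(B)\,\mathbb E^k[\phi\phi^\top\mathbf 1_B]-\mathbb E^k[\phi\mathbf 1_B]\,\mathbb E^k[\phi\mathbf 1_B]^\top\Big)\succeq I/4 .
$$
The fourth moments of the summands add up to at most $16n^{-1}\sum_k\mathbb E^k|\phi|^4$. By exchangeability $E[W_j^k/\bar W^k]=1$, so this quantity has expectation at most $16KL\kappa_\phi/n$. Proposition 2 with $A=I$, followed by (F2), gives
$$
E\,\Delta\big(\text{law of }S_{\rm sam}\text{ given the weights},\ N(0,I)\big)\le C\mathcal R .
\tag{10}
$$

*Step 2: pairing the bins.* Put $u_j=\bar\phi_j/\sqrt m$. Then
$$
\sum_ju_j=0,\qquad\sum_ju_ju_j^\top=\Gamma,\qquad\sum_j|u_j|^2u_ju_j^\top\preceq\frac{\kappa_\phi}mI.
$$
Choose $p=\lfloor m/2\rfloor$ disjoint pairs of bins uniformly at random. For the $i$-th pair $(j,j')$, put $w_i=u_j-u_{j'}$ and
$$
F_i=w_iw_i^\top\mathbf 1\{|w_i|^2\le128\kappa_\phi/m\}.
$$
We have $pE[w_1w_1^\top]=2p\Gamma/(m-1)$, which lies between $\Gamma$ and $2I$. By (8), $pE[|w_1|^2w_1w_1^\top]\preceq16\kappa_\phi I/m$. Therefore $pEF_1\succeq\Gamma-I/8\succeq\frac58I$.

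Two of the chosen pairs are distributed as two independent pairs conditioned to be disjoint, an event of probability at least $1-4/m$. Inner products of positive semidefinite matrices are nonnegative, so $E\langle F_1,F_2\rangle\le(1+8/m)|EF_1|^2$. Thus
$$
E\Big|\sum_iF_i-pEF_1\Big|^2\le pE|F_1|^2+\frac8m|pEF_1|^2\le\frac{48L\kappa_\phi}m\le\frac1{64}.
$$
We can therefore fix a pairing with $\sum_iF_i\succeq I/2$.

*Step 3: distributional uncertainty.* Let $\Phi_{\rm pop}=(\mathbb E^k\phi)_{k\le K}$. Then $\sqrt m\,((\Sigma^W)^{-1/2}\otimes I)\Phi_{\rm pop}=AS$, where
$$
S=\sum_j\eta_j\otimes u_j,\qquad
A=\big((\Sigma^W)^{-1/2}\operatorname{diag}(1/\bar W^k)(\Sigma^W)^{1/2}\big)\otimes I_L .
$$
The covariance of $S$ is $I\otimes\Gamma$.

Call the $i$-th pair $(j,j')$ active if $|w_i|^2\le128\kappa_\phi/m$ and $|\eta_j-\eta_{j'}|^2\le16\kappa_W$. If it is active and $\varepsilon_i=-1$, exchange $W_j$ and $W_{j'}$. These exchanges preserve the joint law of the weights, and they leave $A$ and $\mathcal G$ unchanged.

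After the exchanges, the $i$-th pair contributes $Y_i+\varepsilon_ia_i$ to $S$. In terms of the original weights,
$$
a_i=\tfrac12(\eta_j-\eta_{j'})\otimes w_i\,\mathbf 1\{\text{active}\},\qquad
Y_i=\eta_j\otimes u_j+\eta_{j'}\otimes u_{j'}-a_i .
$$
An unpaired bin forms one further summand, with $a_i=0$. These pairs $(Y_i,a_i)$ are independent, and $EY_i=0$.

As in the proof of Theorem 3, inequality (8) shows that the truncated second moment matrix of $\eta_j-\eta_{j'}$ is at least $I$. Hence $V\succeq\frac14I\otimes\sum_iF_i\succeq I/8$. Moreover,
$$
|a_i|^2\le\frac{C\kappa_W\kappa_\phi}m,\qquad
\sum_iE|Y_i+\varepsilon_ia_i|^4\le8E|\eta_1|^4\sum_j|u_j|^4\le8\mathcal R^2 .
$$

It remains to bound the terms involving $A$. Put $S^k=\sum_j\xi_j^ku_j/\sigma_k$. Every $y\in\mathbb R^K$ satisfies $y^\top(\Sigma^W)^{-1}y\le\lambda^{-1}\sum_ky_k^2/\sigma_k^2$. So on $\mathcal G$,
$$
|A-I|^2\le\frac{4L}\lambda\sum_k(\bar W^k-1)^2,\qquad
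|(A-I)S|^2\le\frac4\lambda\sum_k(\bar W^k-1)^2|S^k|^2 .
$$
Expanding fourth moments gives
$$
E(\bar W^k-1)^4\le\frac{4\sigma_k^4}{m^2},\qquad
E|S^k|^4\le3L^2+\frac{L\kappa_W\kappa_\phi}m\le4L^2.
$$
Since $Y$ is the average of $S$ over the signs, Jensen's inequality and Cauchy–Schwarz yield
$$
E\big[\mathbf 1_{\mathcal G}\big(|A-I|^2+|(A-I)Y|^2\big)\big]\le\frac{CKL\kappa_W}{\lambda m}\le C\mathcal R^2 .
$$
Proposition 2 now gives
$$
\Delta\big(\Phi_{\rm pop},N(0,\Sigma^W\otimes\Gamma/m)\big)\le C\mathcal R .
\tag{11}
$$

*Step 4: conclusion.* We have $\Phi=\Phi_{\rm pop}+(\operatorname{diag}(n_k^{-1/2})\otimes I)S_{\rm sam}$, and $\Phi_{\rm pop}$ is a function of the weights. By (10), we may replace $S_{\rm sam}$ by a standard Gaussian vector independent of the weights, at cost $C\mathcal R$. By (2) and (11), we may then replace $\Phi_{\rm pop}$ by its Gaussian approximation at the same cost. This proves the last claim of Remark 2.

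Finally, (F2) bounds the distance between $N(0,I\otimes\Gamma)$ and $N(0,I)$ by $C\sqrt K|I-\Gamma|$. This gives (1). ∎

## B Proof of Theorem 2

Take $D=U$. Let the coordinates of $W$ be independent, each distributed as $\frac12+2K\cdot\operatorname{Bernoulli}(1/(4K))$. They have mean one, variance $\sigma^2\asymp K$, third central moment of order $K^2$, and fourth central moment $O(K^3)$. Their standardized fourth moment is at most $4K$, so $\kappa_W\le5K$. Also $\lambda=1$.

Split $[0,1]$ into $L$ equal intervals. On the three thirds of the $l$-th interval, let $\phi_l$ take the values $\sqrt{L/2}\,(2,-1,-1)$, and let it vanish elsewhere. These functions are centered, orthonormal and constant on bins. Hence $\Gamma=I$, $\kappa_\phi\le2L$ and $\mathbb E^0\phi_l^3=\sqrt{L/2}$. Here $\Omega=\tau^2I$, with
$$
\tau^2=\sigma^2/m+1/n\asymp K/m+1/n .
$$

*Step 1: Poisson sample sizes.* Given the weights, extend each dataset to an infinite i.i.d. sequence and draw independent $N_k\sim\operatorname{Poisson}(n\bar W^k)$. Put
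$$
X_{kl}=\frac1{n\tau}\sum_{i\le N_k}\phi_l(D_{ki}).
$$
Given the weights, the bin counts are independent $\operatorname{Poisson}(\nu W_j^k)$ variables, where $\nu=n/m$. Unconditionally they are i.i.d. With $b=1+K\nu\asymp n\tau^2$, their variance is $\nu+\nu^2\sigma^2$. Their third central moment is
$$
\nu+3\nu^2\sigma^2+\nu^3E(W^1-1)^3\asymp\nu b^2,
$$
and their fourth central moment is $O(\nu b^3)$.

It follows that the $KL$ variables $X_{kl}$ are i.i.d. with mean zero, variance one and third moment $\chi\asymp\sqrt L\,\tau$. Each is a sum of independent centered terms $x_j$ with $\sum_jEx_j^4\le C\chi^2$. In particular, $\sum_jE|x_j|^3$ and $\max_jEx_j^2$ are $O(\chi)$. By the hypothesis of the theorem, $\chi$ can be made as small as we wish.

For smooth $\psi$ with bounded derivatives and a standard normal $g$, we have
$$
E\psi(X_{kl})-E\psi(g)=\frac\chi6E\psi'''(g)+O\Big(\chi^2\max_{4\le r\le6}\sup|\psi^{(r)}|\Big).
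\tag{12}
$$
To see this, replace the $x_j$ successively by normal variables of the same variance, and expand to third order. The main term is $\frac16\sum_jEx_j^3\,E\psi'''(H_j)$, where $H_j$ is the partly replaced sum without its $j$-th term. The same replacement, applied to $\psi'''$, shows that $E\psi'''(H_j)-E\psi'''(g)$ is $O(\chi)$ times the maximum in (12).

*Step 2: a statistic with convex sublevel sets.* Let $u(x)=E(x+g-1)_+-c_1$, with $c_1$ chosen so that $Eu(g)=0$. This function is convex, all its derivatives are bounded, and $Eu'''(g)>0$.

Select $d'=\min\{KL,\lfloor\chi^{-2}\rfloor\}$ coordinates, and index them by $i$. Put $\theta=\theta_0/\sqrt{d'}$ for a small universal $\theta_0>0$, and define
$$
f(x)=\arctan\Big(\theta\sum_{i\le d'}u(x_i)\Big).
$$
The sublevel sets of $f$ are convex and $|f|\le\pi/2$. Hence
$$
|Ef(\Phi/\tau)-Ef(Z)|\le\pi\,\Delta(\Phi/\tau,Z).
\tag{13}
$$

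Replace the selected coordinates of $X$ by normal variables one at a time. The $i$-th replacement involves $\psi_i(x)=E\arctan(R_i+\theta u(x))$, where $R_i$ is the contribution of the other coordinates. By (12) and the Lipschitz property of $u$,
$$
|ER_i|\le C\theta d'\chi\le C\theta_0,\qquad\operatorname{Var}R_i\le C\theta_0^2.
$$
So $E\arctan'(R_i)\ge1/2$ if $\theta_0$ is small. The derivatives of $\psi_i$ of orders one to six are $O(\theta)$, and
$$
E\psi_i'''(g)=\theta\,Eu'''(g)\,E\arctan'(R_i)+O(\theta^2)\ge c\theta .
$$
Summing (12) over the replacements gives, for small $\chi$,
$$
Ef(X)-Ef(Z)\ge c\,\theta d'\chi .
\tag{14}
$$

*Step 3: returning to fixed sample sizes.* Define $X^\circ$ as $X$, but using only the first $\min(N_k,n)$ observations of each dataset. Condition on these observations, the weights and the $N_k$.

Each of $X$ and $\Phi/\tau$ has the form $X^\circ+e$. The blocks of $e$ are conditionally independent, and the $k$-th is a sum of at most $|N_k-n|$ i.i.d. terms. The supports of the $\phi_l$ are disjoint, so $\mathbb E^k[\phi\phi^\top]$ is diagonal. Thus $e$ has a conditional mean $\mu$ and a conditional covariance at most $\operatorname{diag}(v_{kl})$, where
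$$
|\mu_{kl}|\le\frac{|N_k-n|\,|\mathbb E^k\phi_l|}{n\tau},\qquad
v_{kl}=\frac{|N_k-n|\,\mathbb E^k\phi_l^2}{n^2\tau^2}.
$$
We have $E(N_k-n)^2=n^2\tau^2$. Since $\bar W^k\ge1/2$, we also have
$$
E(\mathbb E^k\phi_l)^2\le4\tau^2,\qquad E(\mathbb E^k\phi_l^2)^2\le4(1+2L\sigma^2/m)\le C.
$$
By Cauchy–Schwarz, $E|\mu_{kl}|\le2\tau$ and $Ev_{kl}\le C/(n\tau)\le C\tau$.

Adding $e$ to $X^\circ$ changes the argument of the arctangent by
$$
M+O\Big(\theta\sum_{i\le d'}\big(|\mu_i|+(e_i-\mu_i)^2\big)\Big),\qquad
M=\theta\sum_{i\le d'}u'(X_i^\circ)(e_i-\mu_i).
$$
The variable $M$ is conditionally centered, and $EM^2\le C\theta^2d'\tau$. A Taylor expansion of the arctangent therefore gives $|Ef(X^\circ+e)-Ef(X^\circ)|\le C\theta d'\tau$. Applying this to both choices of $e$,
$$
|Ef(\Phi/\tau)-Ef(X)|\le C\theta d'\tau .
$$
Since $\chi\asymp\sqrt L\,\tau$, this is at most half of the right side of (14) when $L\ge L_0$. By (13),
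$$
\Delta(\Phi/\tau,Z)\ge c\sqrt{d'}\,\chi\ge c\min\{1,L\sqrt K\,\tau\},
$$
which is the claimed bound. ∎

## C Proof of Corollary 2

Apply Theorem 1 to the source data and Theorem 3 to the target sample. By (2), the distance $\Delta$ between $\Psi$ and a matrix with independent $N(0,\Omega')$ rows tends to zero, where $\Omega'=\Omega+\mathbf 1\mathbf 1^\top/n_0$.

The vector $\beta^*$ is $\Omega'$-orthogonal to the subspace $\{v:v^\top\mathbf 1=0\}$. Choose an $\Omega'$-orthonormal basis $v_1,\dots,v_{K-1}$ of this subspace, and complete it with $v_K\propto\beta^*$. Let $M$ be the Gram matrix of $\Psi v_1,\dots,\Psi v_K$. With $J=\{1,\dots,K-1\}$,
$$
F=\frac{L-K+1}{K-1}\cdot\frac r{M_{KK}-r},\qquad r=M_{KJ}M_{JJ}^{-1}M_{JK}.
$$
In the Gaussian case, $M$ is standard Wishart and $F$ has exactly the stated distribution.

The matrix $M$ is a fixed linear function of the convex statistics $|\Psi(v_k+v_l)|^2$, $k\le l$. Their joint distribution function is therefore uniformly within $o(1)$ of its Gaussian counterpart.

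Every subsequence has a further subsequence along which $L$ is constant or tends to infinity. Along it, $L^{-1/2}(M-LI)$ converges weakly in the Wishart case, and so has the same limit in our model. By the continuous mapping theorem and Slutsky's lemma, $F$ also has the same limit in both cases. That limit has a continuous distribution function, which proves the claim. ∎
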